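\documentclass[11pt]{article}
\usepackage[left=2cm,right=2cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Sd}{\mathcal S_d}
\newcommand{\Si}{\mathcal S_i}
\newcommand{\bS}{\mathbb S}

\title{Exact complex stability radii and distances to higher index\\ for dissipative Hamiltonian differential-algebraic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
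We consider dissipative Hamiltonian systems $E\dot x=(J-R)x$ under complex structure-preserving perturbations, measured by the spectral norms of the changes in the coefficients. For six distances to purely imaginary eigenvalues or to higher index, Benner, Mehrmann, Prajapati and Sharma obtained one-sided bounds. We give exact formulas for all six, show that the earlier bounds can be off by arbitrarily large factors, and deduce that for rational data the distances can be computed to any accuracy in polynomial time. When the perturbations of $E$ and $R$ may be indefinite, we characterize the stability radius through the two smallest eigenvalues of a Hermitian matrix depending on five real parameters. A min--max formula for the smallest eigenvalue gives this radius within the factor $2/\sqrt3$, and gives it exactly unless that eigenvalue is double at the optimum.
\end{abstract}

\noindent MSC Classification: 93D20, 93D09, 65F15

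\section{Introduction}\label{sec:intro}

This paper is concerned with the robustness of \emph{dissipative Hamiltonian differential-algebraic equation (dHDAE)} systems
\begin{equation}\label{dhdae}
E\dot x=(J-R)x,\qquad E=E^*\ge0,\quad J=-J^*,\quad R=R^*\ge 0,
\end{equation}
where $E,J,R\in\C^{n,n}$. Circuits, damped mechanical structures and discretized flow problems lead to such systems; see \cite{BMPS26,MU23}. In these models $E$ contains masses, capacitances or inductances. It is therefore as uncertain as $J$ and $R$, and it is often singular.

\begin{definition}[\cite{BMPS26,BN93}]
The system \eqref{dhdae} is \emph{robustly asymptotically stable} if the pencil $\lambda E-(J-R)$ is regular, its index is at most one, and its finite eigenvalues have negative real parts.
\end{definition}

A change in $E$ can destroy this property in a way that is not visible from the finite eigenvalues or the index.

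\begin{example}\label{ex:boundary}
Let $E=R=\diag(1,0)$ and $J=\diag(0,i)$. The pencil is regular of index one, and $-1$ is its only finite eigenvalue. For every $\varepsilon>0$, replacing $E$ by $\diag(1,\varepsilon)$ creates the eigenvalue $i/\varepsilon$.
\end{example}

For ordinary dissipative Hamiltonian systems, structured stability radii were determined in \cite{MMS16} for perturbations of one coefficient, and in \cite{BMPS25} for joint perturbations of $J$ and $R$. For real dHDAE systems and the Frobenius norm, Mehl, Mehrmann and Wojtylak \cite{MMW21} found the distances to singularity and to higher index. Their notion of stability allows semisimple imaginary eigenvalues, so their results do not cover the loss of asymptotic stability. The spectral norm distance to singularity is treated in \cite{PS22,BMPS26}.

The closest earlier work is that of Benner, Mehrmann, Prajapati and Sharma \cite{BMPS26}. They use two perturbation sets: $\Sd$, in which $E$ and $R$ can only decrease, and $\Si$, in which their perturbations may be indefinite. For each set they give a lower bound for the distance to imaginary eigenvalues, an upper bound for the distance to higher index, and a lower bound for the latter when $E$ is fixed \cite[Theorems 21, 25 and 30]{BMPS26}. They leave the equality cases open. The difficulties are to keep the perturbed $E$ and $R$ semidefinite, and to account for the movement of the kernel of $E$.

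We replace all six bounds by exact formulas (Theorems~\ref{thm:im}, \ref{thm:hi} and~\ref{thm:hiJR}). For the set $\Si$ we go further. The stability radius always equals the distance to imaginary eigenvalues, and we determine when it is positive and when the relaxation used in \cite{BMPS26} is tight (Theorem~\ref{thm:inst}). We then reduce the radius to a Hermitian eigenvalue problem with five real parameters, for every $n$ (Theorem~\ref{thm:eig}).

Section~\ref{sec:prelim} contains the definitions and the tools. Perturbations of all three coefficients are studied in Section~\ref{sec:full}, and perturbations with fixed $E$ in Section~\ref{sec:partial}, which ends with the complexity result. The examples in Section~\ref{sec:examples} compare the exact distances with the earlier bounds, and Section~\ref{sec:conclusion} lists what remains open.

\section{Notation and preliminaries}\label{sec:prelim}

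We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\sigma_{\min}$ for the smallest singular value, and $\lambda_1(A)\le\lambda_2(A)\le\cdots$ for the eigenvalues of a Hermitian matrix $A$. We use the conventions $0/0=0$ and $\inf\emptyset=\infty$. A triple $(E,J,R)$ as in \eqref{dhdae} is called a \emph{dH triple}. Perturbed coefficients carry a hat, as in $\hat E=E+\Delta_E$. It is convenient to work with the Hermitian matrices
\[
H:=-iJ,\qquad \Delta_H:=-i\Delta_J,\qquad \hat H:=H+\Delta_H .
\]
The columns of $N$ form an orthonormal basis of $\ker E$, and $\Pi:=I-NN^*$ is the orthogonal projector onto the range of $E$. Terms containing $N$ are absent if $E>0$.

\subsection{Spectral properties of dHDAEs}

The index of a pencil is the size of its largest Kronecker block at $\infty$. The following facts are essentially contained in \cite{MMW18,MMW21}.

\begin{lemma}\label{lem:spec}
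Let $(E,J,R)$ be a dH triple.
\begin{itemize}
\item[a)] For $\omega\in\R$, we have $\det(i\omega E-J+R)=0$ if and only if $Rx=0$ and $Hx=\omega Ex$ for some $x\ne0$.
\item[b)] The pencil is singular if and only if $\ker E\cap\ker J\cap\ker R\neq\{0\}$. If it is regular, it has no eigenvalue with positive real part.
\item[c)] The index exceeds one if and only if some $x\in\ker E\cap\ker R$ satisfies $0\ne Jx\perp\ker E$.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose that $(\lambda E-J+R)x=0$ with $\Re\lambda\ge0$. Multiplying by $x^*$ and taking real parts gives $Rx=0$ and $(\Re\lambda)Ex=0$. This implies a) and b).

The common kernel reduces $E$, $J$ and $R$. Splitting it off changes neither the index nor the condition in c), so we may assume that the pencil is regular. Then the index exceeds one exactly when $N^*(J-R)N\xi=0$ for some $\xi\neq0$; see \cite[Lemma 3]{MMW21}. As above, this equation means that $x=N\xi$ satisfies $Rx=0$ and $N^*Jx=0$. Regularity forces $Jx\neq0$.
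\end{proof}

\subsection{Structured distances}

We use the setting of \cite{BMPS26}. The size of a perturbation is $(\|\Delta_E\|^2+\|\Delta_J\|^2+\|\Delta_R\|^2)^{1/2}$, and the perturbation sets are
\begin{align*}
\Si&:=\{(\Delta_E,\Delta_J,\Delta_R)\in(\C^{n,n})^3:\ (\hat E,\hat J,\hat R)\text{ is a dH triple}\},\\
\Sd&:=\{(\Delta_E,\Delta_J,\Delta_R)\in\Si:\ \Delta_E\le0,\ \Delta_R\le0\}.
\end{align*}

\begin{definition}\label{def:dist}
Let $\bS\in\{\Sd,\Si\}$. The distances $d_{sing}^{\bS}(E,J,R)$, $d_{hi}^{\bS}(E,J,R)$ and $d_{im}^{\bS}(E,J,R)$ are the infima of the sizes of the perturbations in $\bS$ for which, respectively,
\begin{enumerate}
\item the pencil $\lambda\hat E-(\hat J-\hat R)$ is singular;
\item its index exceeds one;
\item $\det(i\omega\hat E-\hat J+\hat R)=0$ for some $\omega\in\R$.
\end{enumerate}
The smallest of the three is the \emph{stability radius} $d_{inst}^{\bS}(E,J,R)$. If $\Delta_E=0$ is required, we write $d_{hi}^{\bS}(J,R)$, and so on.
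\end{definition}

By Lemma~\ref{lem:spec}, $d_{inst}^{\bS}$ is the distance to the systems that are not robustly asymptotically stable. The determinant condition in item 3 is the one used in \cite[Lemma 20 and Theorem 21]{BMPS26}. It includes singular pencils, so $d_{im}^{\bS}\le d_{sing}^{\bS}$. For $\Si$ it makes no difference whether singular pencils are included, because $(\hat E+\varepsilon I,\hat J+i\omega\varepsilon I,\hat R)$ gives a regular pencil with the eigenvalue $i\omega$.

\subsection{Mapping results}

We first recall the solution of the Hermitian mapping problem.

\begin{theorem}[\cite{MMT08,BKMS14}]\label{map:herm}
If $\|x\|=1$ and $x^*y\in\R$, then there is a Hermitian matrix $\Delta$ with $\Delta x=y$ and $\|\Delta\|=\|y\|$.
\end{theorem}

For $\delta\ge0$ define
\begin{equation}\label{eq:B}
(B_\delta,\kappa_\delta):=\begin{cases}(E,\ \delta)&\text{if }\bS=\Sd,\\ (E+\delta I,\ 2\delta)&\text{if }\bS=\Si.\end{cases}
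\end{equation}
A matrix $\Delta_E$ is allowed in $\bS$ and has norm at most $\delta$ if and only if $D:=B_\delta-\hat E$ satisfies $0\le D\le B_\delta$ and $D\le\kappa_\delta I$. The two upper bounds on $D$ can be handled together, because the semidefinite solutions of $Dx=y$ have a least element. This is the rank-one case of Kre\u{\i}n's minimal extension \cite{Kre47}; the same matrix solves the semidefinite mapping problem in \cite{MMS16}.

\begin{lemma}\label{map:two}
Let $B\ge0$, $\kappa\ge0$ and $x,y\in\C^n$. There is a matrix $D$ with $0\le D\le B$, $D\le\kappa I$ and $Dx=y$ if and only if $y=Bp$ for a vector $p$ with
\begin{equation}\label{eq:map}
x^*Bp\in\R,\qquad p^*Bp\le x^*Bp,\qquad \|Bp\|^2\le\kappa\,x^*Bp .
\end{equation}
In that case one can take $D=yy^*/(x^*y)$, or $D=0$ if $y=0$.
\end{lemma}
\begin{proof}
The case $y=0$ is trivial, so let $y\ne0$. If $D$ exists, then $x^*y>0$, and the Cauchy--Schwarz inequality gives $|w^*y|^2\le(w^*Dw)(x^*y)$ for all $w$. Hence $D_0:=yy^*/(x^*y)\le D$. From $D_0\le B$ we get $y\perp\ker B$, so $y=Bp$ for some $p$. The inequalities $p^*D_0p\le p^*Bp$ and $\|D_0\|\le\kappa$ now give \eqref{eq:map}.

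Conversely, \eqref{eq:map} implies $x^*y\ge p^*Bp>0$ and $\|D_0\|\le\kappa$. Moreover, $|w^*y|^2\le(w^*Bw)(p^*Bp)\le(w^*Bw)(x^*y)$ for all $w$, so $D_0\le B$.
\end{proof}

For $A\ge0$ and a unit vector $x$, put
\[
r_{\Si}(A,x):=\|Ax\|,\qquad r_{\Sd}(A,x):=\frac{\|Ax\|^2}{x^*Ax}.
\]
For $\delta>0$, define the following Hermitian forms in $u=(x,z)\in\C^{2n}$:
\begin{equation}\label{eq:q}
q_1:=\|z-Ex\|^2-\delta^2\|x\|^2,\qquad q_2:=z^*(E+\delta I)^{-1}z-\Re(x^*z),\qquad q_3:=-2\Im(x^*z).
\end{equation}
We call $u$ \emph{$\delta$-feasible} if $\|x\|=1$, $q_1\le0$, $q_2\le0$ and $q_3=0$.

\begin{corollary}\label{map:cor}
Let $\|x\|=1$.
\begin{itemize}
\item[a)] The least norm of a matrix $\Delta_E$ allowed in $\bS$ with $\hat Ex=0$ is $r_{\bS}(E,x)$. For $\Sd$ it is attained with $\ker\hat E=\ker E+\spn\{x\}$. The same statements hold for $R$.
\item[b)] Let $\delta>0$. A Hermitian $\Delta_E$ with $\|\Delta_E\|\le\delta$, $\hat E\ge0$ and $\hat Ex=z$ exists if and only if $(x,z)$ is $\delta$-feasible.
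\end{itemize}
\end{corollary}
\begin{proof}
a) Apply Lemma~\ref{map:two} with $y=B_\delta x$. The conditions \eqref{eq:map} depend on $p$ only through $Bp$, so we may take $p=x$. They reduce to $\|B_\delta x\|^2\le\kappa_\delta x^*B_\delta x$, which in both cases means $r_{\bS}(E,x)\le\delta$. For $\Sd$, the kernel of $\hat E=E-D$ contains $\ker E+\spn\{x\}$. Equality holds because $D$ has rank one if $Ex\ne0$ and vanishes otherwise.

b) Take $B=E+\delta I$, $\kappa=2\delta$, $y=Bx-z$ and $p=B^{-1}y$. Then $x^*y$ is real if and only if $q_3=0$. Moreover, $\|y\|^2-2\delta\Re(x^*y)=q_1$ and $y^*B^{-1}y-\Re(x^*y)=q_2$.
\end{proof}

\subsection{Optimization results}

\begin{theorem}[Au-Yeung and Poon \cite{AP79}]\label{thm:AP}
Consider three Hermitian forms on a complex inner product space of finite dimension at least three. The image of the unit sphere under these forms is a convex subset of $\R^3$.
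\end{theorem}

We also need a second-order optimality condition. The argument is that of Baccari and Trad \cite{BT04}.

\begin{lemma}\label{lem:soc}
Let $u$ be a local minimizer of a smooth function on $\R^m$ subject to finitely many smooth equations and two smooth inequalities. Assume the Mangasarian--Fromovitz condition at $u$: the gradients of the equations are linearly independent, and along some direction orthogonal to them all active inequalities have negative derivative. Let $V$ be the orthogonal complement of the gradients of the equations and of the active inequalities. Then for some Karush--Kuhn--Tucker multiplier the Hessian of the Lagrangian is positive semidefinite on $V$.
\end{lemma}
\begin{proof}
It is classical that under this condition the multipliers form a nonempty compact convex set, and that for each $v\in V$ some multiplier makes the Hessian nonnegative at $v$; see \cite[Section 3]{Hae17}. The multipliers of the equations are determined by those of the inequalities. If both inequalities are active, then pairing the stationarity equation with the given direction yields a nontrivial linear equation for their multipliers. The set of multipliers is therefore a point or a segment.

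Thus, at every $v\in V$, at least one of the two Hessians belonging to the end points is nonnegative. Yuan's lemma \cite{Yua90} states that two real quadratic forms with this property have a convex combination that is positive semidefinite on $V$.
\end{proof}

\section{Distances under full perturbations}\label{sec:full}

In this section all three coefficients are perturbed. The results hold for every dH triple, whether or not it is robustly asymptotically stable.

\subsection{Distance to the nearest dHDAE with purely imaginary eigenvalues}

\begin{theorem}\label{thm:im}
Consider a dHDAE system \eqref{dhdae}, let $\bS\in\{\Sd,\Si\}$, and let $B_\delta,\kappa_\delta$ be as in \eqref{eq:B}. Then
\begin{equation}\label{eq:im}
(d_{im}^{\bS}(E,J,R))^2=\inf\left\{\delta^2+r_{\bS}(R,x)^2+\|Jx-i\omega B_\delta(x-p)\|^2\right\},
\end{equation}
where the infimum is over $\omega\in\R$, $\delta\ge0$ and $x,p\in\C^n$ such that $\|x\|=1$ and \eqref{eq:map} holds with $B=B_\delta$, $\kappa=\kappa_\delta$. In particular,
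\begin{equation}\label{eq:imd}
(d_{im}^{\Sd}(E,J,R))^2=\inf_{\substack{\omega\in\R,\ \|x\|=1\\ x^*Ep\in\R,\ x^*Ep\ge p^*Ep}}
\left\{\left(\frac{\|Ep\|^2}{x^*Ep}\right)^2+\left(\frac{\|Rx\|^2}{x^*Rx}\right)^2+\|Jx-i\omega E(x-p)\|^2\right\}.
\end{equation}
\end{theorem}
\begin{proof}
Take a perturbation in $\bS$ with $\det(i\omega\hat E-\hat J+\hat R)=0$. By Lemma~\ref{lem:spec} there is a unit vector $x$ with
\begin{equation}\label{eq:mode}
\hat Rx=0,\qquad \hat Hx=\omega\hat Ex .
\end{equation}
Let $\delta=\|\Delta_E\|$. Lemma~\ref{map:two}, applied to $D=B_\delta-\hat E$, gives a vector $p$ that satisfies \eqref{eq:map} and $\hat Ex=B_\delta(x-p)$. Hence
\begin{equation}\label{eq:DH}
\Delta_Hx=\omega B_\delta(x-p)-Hx .
\end{equation}
Since $\|\Delta_R\|\ge r_{\bS}(R,x)$ by Corollary~\ref{map:cor}, this proves ``$\ge$'' in \eqref{eq:im}.

Conversely, let $(\omega,\delta,x,p)$ satisfy the constraints. Take $D$ from Lemma~\ref{map:two} with $y=B_\delta p$, and set $\hat E=B_\delta-D$. Then $\Delta_E$ is allowed in $\bS$ and $\|\Delta_E\|\le\delta$. Take $\Delta_R$ from Corollary~\ref{map:cor}~a). The right-hand side of \eqref{eq:DH} has a real inner product with $x$, so Theorem~\ref{map:herm} gives a Hermitian solution $\Delta_H$ of \eqref{eq:DH} with norm $\|Jx-i\omega B_\delta(x-p)\|$. Now \eqref{eq:mode} holds, which proves ``$\le$''.

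For $\Sd$, the least $\delta$ permitted by \eqref{eq:map} is $\|Ep\|^2/(x^*Ep)$. This gives \eqref{eq:imd}.
\end{proof}

In the rest of this subsection and in the next one we consider $\Si$, and we abbreviate
\begin{gather*}
d:=d_{im}^{\Si}(E,J,R),\qquad d_\infty:=\sqrt{\lambda_1(E^2+R^2)},\qquad
d_0:=\inf_{\omega\in\R}\sigma_{\min}\begin{bmatrix}R\\ i\omega E-J\end{bmatrix},\\
\sigma^2:=\min_{\theta\in\R,\ \|x\|=1}\left\{\|Rx\|^2+\|(\cos\theta\,H-\sin\theta\,E)x\|^2\right\}.
\end{gather*}
The number $d_0$ is the distance $d_{im}^{\Si}(J,R)$ found in \cite[Theorem 28]{BMPS26}. Taking $\delta=0$ and $p=0$ in \eqref{eq:im} shows that $d\le d_0$.

\begin{theorem}\label{thm:inst}
Consider a dHDAE system \eqref{dhdae}.
\begin{enumerate}
\item We have $\sigma\le d=d_{inst}^{\Si}(E,J,R)\le d_\infty\le\min\{d_{hi}^{\Si}(E,J,R),\,d_{sing}^{\Si}(E,J,R)\}$.
\item We have $d>0$ if and only if the system is robustly asymptotically stable and $\ker E\cap\ker R=\{0\}$.
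\item We have $d=\sigma$ if and only if, for some minimizer $(\theta,x)$ in the definition of $\sigma$, the vectors $y=\sin\theta\,(\cos\theta\,H-\sin\theta\,E)x$ and $z=Ex+y$ satisfy
\[
y=0\qquad\text{or}\qquad z^*(E+\|y\|I)^{-1}z\le x^*z .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Write $c=\cos\theta$ and $s=\sin\theta$. Let $\mathcal B$ be the set of dH triples $(\hat E,\hat J,\hat R)$ such that
\begin{equation}\label{eq:calB}
\hat Rx=0,\qquad (c\hat H-s\hat E)x=0
\end{equation}
for some $\theta$ and some unit vector $x$. By compactness, $\mathcal B$ is closed. For $c\ne0$, \eqref{eq:calB} is \eqref{eq:mode} with $\omega=s/c$. For $c=0$ it reads $\hat Ex=\hat Rx=0$.

Triples of the second kind are limits of triples of the first kind. Indeed, after adding an arbitrarily small multiple of $I$ to $\hat H$, we may assume that $h=\hat Hx$ satisfies $h^*x\ne0$. For every $\varepsilon>0$ we then have $\hat Hx=\omega(\hat E+\varepsilon hh^*)x$ with $\omega=1/(\varepsilon h^*x)\in\R$. Consequently $d$ is the distance from $(E,J,R)$ to $\mathcal B$, and a nearest triple in $\mathcal B$ exists.

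By Corollary~\ref{map:cor}~a), the distance to the triples of the second kind is $d_\infty$. By Lemma~\ref{lem:spec}, they include all singular triples and all triples of higher index. This proves part 1 except for $\sigma\le d$. Part 2 follows from Lemma~\ref{lem:spec} as well, since $d>0$ means $(E,J,R)\notin\mathcal B$.

Now take a nearest triple in $\mathcal B$ and put $g=(cH-sE)x$. Then $g=s\Delta_Ex-c\Delta_Hx$, and therefore
\[
\|g\|^2\le\|\Delta_Ex\|^2+\|\Delta_Hx\|^2,
\]
with equality only if $\Delta_Ex=sg$ and $\Delta_Hx=-cg$. Hence $d^2\ge\|Rx\|^2+\|g\|^2\ge\sigma^2$. If $d=\sigma$, then $(\theta,x)$ is a minimizer, $\Delta_Ex=y$ and $\|\Delta_E\|=\|y\|$. The condition in part 3 follows from Corollary~\ref{map:cor}~b).

Conversely, under that condition the same corollary gives a Hermitian $\Delta_E$ with $\hat E\ge0$, $\Delta_Ex=sg$ and $\|\Delta_E\|=\|sg\|$; if $y=0$ we take $\Delta_E=0$. Choose $\Delta_H$ with $\Delta_Hx=-cg$ by Theorem~\ref{map:herm}, and $\Delta_R$ by Corollary~\ref{map:cor}~a). This perturbation has size $\sigma$ and satisfies \eqref{eq:calB}.
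\end{proof}

\begin{remark}\label{rem:relax}
The lower bounds in \cite[Theorem 21]{BMPS26} are derived by keeping \eqref{eq:mode} and dropping the constraints $\hat E\ge0$ and $\hat R\ge0$. The last two paragraphs of the proof show that for $\Si$ this relaxation has the value $\sigma$. Part 3 thus settles its equality case.

Part 2 corrects the description of the boundary in \cite[Theorem 12]{BMPS26} for perturbations from $\Si$. The system in Example~\ref{ex:boundary} satisfies the three conditions stated there, but it has $d=0$.
\end{remark}

\subsection{Characterization of the stability radius by eigenvalues}

We now eliminate the vectors from the optimization problem. For $\omega\in\R\setminus\{0\}$, $\delta>0$ and $t=(\mu,\nu,\tau)\in T:=[0,\infty)^2\times\R$, define the $n\times n$ matrices
\begin{gather}
W:=(\omega^2+\mu)I+\nu(E+\delta I)^{-1}>0,\qquad C:=\omega H+\mu E+\left(\tfrac\nu2+i\tau\right)I,\nonumber\\
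M(\omega,\delta,t):=\delta^2I+R^2+H^2+\mu(E^2-\delta^2I)-C^*W^{-1}C.\label{eq:M}
\end{gather}
Let $q_0:=\|Rx\|^2+\|Hx-\omega z\|^2$. Completing the square in $z$ gives the identity
\begin{equation}\label{eq:square}
\delta^2\|x\|^2+q_0+\mu q_1+\nu q_2+\tau q_3=x^*Mx+\|W^{1/2}(z-W^{-1}Cx)\|^2 .
\end{equation}
We call an eigenvalue of $M$ \emph{stationary} if it has a unit eigenvector $x$ such that $u=(x,W^{-1}Cx)$ is $\delta$-feasible and $\mu q_1(u)=\nu q_2(u)=0$. By \eqref{eq:square}, the gradient of a simple eigenvalue with respect to $t$ is $(q_1(u),q_2(u),q_3(u))$. For a simple eigenvalue, stationarity is therefore the first-order condition for a maximum over $T$.

\begin{theorem}\label{thm:eig}
Consider a dHDAE system \eqref{dhdae} with stability radius $d=d_{inst}^{\Si}(E,J,R)$, and let $M$ be given by \eqref{eq:M}.
\begin{enumerate}
\item The radius is given by
\[
d^2=\min\Big\{d_0^2,\ d_\infty^2,\ \inf\big\{\lambda_k(M(\omega,\delta,t)):\ k\le2,\ \lambda_k(M(\omega,\delta,t))\text{ is stationary}\big\}\Big\}.
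\]
\item The number $\ell\ge0$ defined by
\begin{equation}\label{eq:ell}
\ell^2:=\inf_{\omega\ne0,\ \delta>0}\ \max_{t\in T}\ \lambda_1(M(\omega,\delta,t))
\end{equation}
satisfies $\sigma\le\ell\le d\le\frac{2}{\sqrt3}\,\ell$.
\item Either $d=\ell$, or the infimum in \eqref{eq:ell} is attained and $\lambda_1(M(\omega,\delta,t))$ has multiplicity exactly two for every minimizer $(\omega,\delta)$ and every corresponding maximizer $t$.
\end{enumerate}
\end{theorem}
\begin{proof}
By the proof of Theorem~\ref{thm:im} with $z=\hat Ex$, together with Corollary~\ref{map:cor}~b),
\begin{equation}\label{eq:qcqp}
d^2=\inf\{\delta^2+q_0(u):\ \omega\ne0,\ \delta>0,\ u\text{ is $\delta$-feasible}\}.
\end{equation}
The values $\delta=0$ and $\omega=0$ can be omitted here, because $(x,\hat Ex)$ is $\delta$-feasible for all $\delta>\|\Delta_E\|$ and $q_0$ is continuous in $\omega$. We also note that, for every unit vector $x$, the point $u_0=(x,z_0)$ with $z_0=(E+\frac\delta2I)x$ satisfies
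\begin{equation}\label{eq:slater}
q_1(u_0)=-\tfrac34\delta^2<0,\qquad q_2(u_0)=-\tfrac\delta2\,x^*(E+\tfrac\delta2I)(E+\delta I)^{-1}x<0,\qquad q_3(u_0)=0 .
\end{equation}
Let $P,Q_0,\dots,Q_3\in\C^{2n,2n}$ be the Hermitian matrices of the forms $\|x\|^2,q_0,\dots,q_3$, and put
\[
L(\gamma,t):=(\delta^2-\gamma)P+Q_0+\mu Q_1+\nu Q_2+\tau Q_3 .
\]
By \eqref{eq:square}, in the coordinates $(x,z-W^{-1}Cx)$ the form $L(\gamma,t)$ has the matrix $\diag(M-\gamma I,W)$.

\emph{Proof of part 1.} By \eqref{eq:square}, a stationary eigenvalue equals $\delta^2+q_0(u)$ for a $\delta$-feasible $u$, so it is at least $d^2$. We already know that $d\le\min\{d_0,d_\infty\}$. It remains to show that $d^2$ is a stationary eigenvalue $\lambda_1$ or $\lambda_2$ if $d<\min\{d_0,d_\infty\}$.

Take a nearest triple in the set $\mathcal B$ from the proof of Theorem~\ref{thm:inst}. Since $d<d_\infty$, it satisfies \eqref{eq:mode} for some $\omega\in\R$ and some unit vector $x$. If $\omega\Delta_E=0$, then $d^2\ge\|Rx\|^2+\|(H-\omega E)x\|^2\ge d_0^2$, which is excluded. So $\omega\ne0$ and $\delta:=\|\Delta_E\|>0$. For these $\omega$ and $\delta$, the point $u=(x,z)$ with $z=\hat Ex$ is $\delta$-feasible and has $\delta^2+q_0(u)\le d^2$. By \eqref{eq:qcqp}, equality holds and $u$ minimizes $q_0$ among the $\delta$-feasible points.

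We check the Mangasarian--Fromovitz condition at $u$, identifying $\C^{2n}$ with $\R^{4n}$. The gradients of $\|x\|^2$ and $q_3$ are independent, since both are nonzero and only the second has a nonzero $z$-component. The direction $(0,z_0-z)$ is orthogonal to both. Along it, each active inequality has negative derivative, by \eqref{eq:slater} and the convexity of $q_1$ and $q_2$ in $z$.

Lemma~\ref{lem:soc} now gives $t\in T$ and $\gamma\in\R$ such that $L=L(\gamma,t)$ satisfies
\[
Lu=0,\qquad \mu q_1(u)=\nu q_2(u)=0,\qquad v^*Lv\ge0\quad\text{for all }v\in V .
\]
Here $V$ has real codimension at most four. It does not contain $u$, because the derivative of $\|x\|^2$ along $u$ is $2$. From $u^*Lu=0$ we get $\gamma=d^2$. From $Lu=0$ we get $z=W^{-1}Cx$ and $Mx=d^2x$. Thus $d^2$ is a stationary eigenvalue.

Since $Lu=0$, the form $L$ is nonnegative on $V+\R u$, which has real codimension at most three. Two negative eigenvalues would make $L$ negative definite on a subspace of real dimension four, which is impossible. So $M-d^2I$ has at most one negative eigenvalue, and $d^2$ equals $\lambda_1(M)$ or $\lambda_2(M)$.

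\emph{Proof of part 2.} Fix $\omega$ and $\delta$, and let $f(\omega,\delta):=\sup_{t\in T}\lambda_1(M)$. This is the supremum of $\gamma$ subject to $L(\gamma,t)\ge0$ and $t\in T$, which is a strictly feasible semidefinite program. Its dual is to minimize $\delta^2+\tr(Q_0X)$ subject to
\begin{equation}\label{eq:sdp}
X\ge0,\quad \tr(PX)=1,\quad \tr(Q_1X)\le0,\quad \tr(Q_2X)\le0,\quad \tr(Q_3X)=0 .
\end{equation}
By \eqref{eq:slater} and $\tr Q_3=0$, the matrix $(u_0u_0^*+\varepsilon I)/(1+n\varepsilon)$ is strictly feasible for \eqref{eq:sdp} if $\varepsilon>0$ is small. So both programs attain their optimal values, and these agree. Taking $X=uu^*$ and using \eqref{eq:qcqp} gives $\ell\le d$. Taking $t=(1,0,0)$ gives
\begin{equation}\label{eq:flower}
f(\omega,\delta)\ge\lambda_1\left(R^2+\frac{(H-\omega E)^2}{1+\omega^2}\right)\ge\sigma^2 .
\end{equation}

For the upper bound, let $X$ be optimal, let $a:=\tr(Q_0X)=f(\omega,\delta)-\delta^2\ge0$, and let $0<\beta\le1$. We move the constraint on $Q_1$ into the objective and apply the standard rank reduction for semidefinite programs \cite{Pat98}. The convex set
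\[
\mathcal F:=\{Y\ge0:\ \tr(PY)=1,\ \tr(Q_2Y)=\tr(Q_2X),\ \tr(Q_3Y)=0\}
\]
contains $X$. It is compact, because $Q_2+\alpha P>0$ for large $\alpha$. Its extreme points have rank one. Indeed, let $Y=UU^*\in\mathcal F$, where $U$ has $k\ge2$ independent columns. Since $k^2>3$, there is a Hermitian $S\ne0$ with $\tr(AUSU^*)=0$ for $A=P,Q_2,Q_3$, and then $U(I\pm\varepsilon S)U^*\in\mathcal F$ for small $\varepsilon$.

Minimizing $\tr((Q_0+\beta Q_1)Y)$ over $\mathcal F$ therefore gives $u=(x,z)$ with
\[
\|x\|=1,\qquad q_2(u)\le0,\qquad q_3(u)=0,\qquad q_0(u)+\beta q_1(u)\le a .
\]

Case 1: $q_1(u)\le0$. Then $u$ is $\delta$-feasible. Since $q_1(u)\ge-\delta^2$, we obtain $d^2\le\delta^2+q_0(u)\le a+(1+\beta)\delta^2$.

Case 2: $q_1(u)>0$. Put $\delta'=\|z-Ex\|>\delta$. Since $(E+\delta'I)^{-1}\le(E+\delta I)^{-1}$, the point $u$ is $\delta'$-feasible. As $q_0(u)\ge0$, we obtain $d^2\le\delta^2+q_1(u)+q_0(u)\le\delta^2+a/\beta$.

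In both cases
\begin{equation}\label{eq:round}
d^2\le\max\{a+(1+\beta)\delta^2,\ \delta^2+a/\beta\}.
\end{equation}
If $a=0$, letting $\beta\to0$ gives $d^2\le f(\omega,\delta)$. Otherwise take $\beta=3a/(4a+\delta^2)$. The second term in \eqref{eq:round} then equals $\frac43(a+\delta^2)$. The first term is no larger, because
\[
(a+\delta^2)(4a+\delta^2)-9a\delta^2=(2a-\delta^2)^2\ge0 .
\]
Hence $d^2\le\frac43f(\omega,\delta)$ for all $\omega$ and $\delta$.

\emph{Proof of part 3.} Assume that $\ell<d$, and let $(\omega_j,\delta_j)$ be a minimizing sequence for $f$. The $\delta_j$ are bounded, since $f\ge\delta^2$. They stay away from $0$, since \eqref{eq:round} with $\beta=1$ gives $d^2\le f+\delta^2$. By \eqref{eq:flower}, a subsequence with $\omega_j\to0$ would give $\ell\ge d_0\ge d$, and a subsequence with $|\omega_j|\to\infty$ would give $\ell\ge d_\infty\ge d$. As a supremum of continuous functions, $f$ is lower semicontinuous. So the infimum is attained.

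Let $(\omega,\delta)$ be any minimizer, and let $t$ and $X$ be optimal for the two semidefinite programs. By complementary slackness, $\mu\tr(Q_1X)=\nu\tr(Q_2X)=0$, and the range of $X$ lies in
\[
K:=\ker L(\ell^2,t)=\{(x,W^{-1}Cx):\ Mx=\ell^2x\}.
\]
The matrix $P$ defines an inner product on $K$, and $X$ is a convex combination of matrices $uu^*$ with unit vectors $u\in K$. Suppose that $\dim K\ne2$. Then the image of the unit sphere of $K$ under $(q_1,q_2,q_3)$ is convex. This is trivial for $\dim K=1$, and it is Theorem~\ref{thm:AP} otherwise. So there is a unit vector $u\in K$ with $q_j(u)=\tr(Q_jX)$ for $j=1,2,3$. This $u$ is $\delta$-feasible, and $u^*L(\ell^2,t)u=0$ gives $\delta^2+q_0(u)=\ell^2$. Hence $d\le\ell$, a contradiction.
\end{proof}

\begin{remark}
The inner problem in \eqref{eq:ell} is a concave maximization in three real variables. Eigenvalue optimization of this type was used for Hermitian perturbations in \cite{BKMS14}, and for the lower bound in \cite{BMPS26}. Here the additional parameters $\delta$ and $\nu$ enforce $\hat E\ge0$.
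\end{remark}

\subsection{Distance to the nearest dHDAE with higher index}

The upper bounds in \cite[Theorem 25]{BMPS26} first annihilate the smallest eigenvalues of $E$ and then perturb $J$ and $R$. To obtain the exact distance we start from the vector in Lemma~\ref{lem:spec}~c), and keep the kernel of $\hat E$ as small as the perturbation set permits.

\begin{theorem}\label{thm:hi}
Consider a dHDAE system \eqref{dhdae} with $n\ge2$.
\begin{enumerate}
\item For perturbations from $\Sd$, if $\rank E\ge2$, then
\begin{equation}\label{eq:hid}
(d_{hi}^{\Sd}(E,J,R))^2=\inf_{\|x\|=1}\left\{\left(\frac{\|Ex\|^2}{x^*Ex}\right)^2+\left(\frac{\|Rx\|^2}{x^*Rx}\right)^2+\|N^*Jx\|^2+\frac{|x^*\Pi Jx|^2}{\|\Pi x\|^2}\right\}.
\end{equation}
If $\rank E=1$, the same formula holds with $x$ restricted to $\ker E$. If $E=0$, the distance is infinite.
\item For perturbations from $\Si$,
\begin{align}
(d_{hi}^{\Si}(E,J,R))^2&=\min_{\|x\|=1}\left\{\|Ex\|^2+\|Rx\|^2+|x^*Jx|^2\right\}\label{eq:hii}\\
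&=\max_{s\in\R}\left\{\lambda_1(E^2+R^2+2sH)-s^2\right\}.\label{eq:hii2}
\end{align}
If $E$, $J$ and $R$ are real, then $d_{hi}^{\Si}(E,J,R)=\sqrt{\lambda_1(E^2+R^2)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For a unit vector $x$, let $K_x=\ker E+\spn\{x\}$ if $\bS=\Sd$, and $K_x=\spn\{x\}$ if $\bS=\Si$. Let $P_x$ be the orthogonal projector onto $K_x$. We claim that
\begin{equation}\label{eq:higen}
(d_{hi}^{\bS}(E,J,R))^2=\inf\left\{r_{\bS}(E,x)^2+r_{\bS}(R,x)^2+\|P_xJx\|^2:\ \|x\|=1,\ K_x\ne\C^n\right\}.
\end{equation}
If the perturbed pencil has index greater than one, then Lemma~\ref{lem:spec} gives a unit vector $x$ with $\hat Ex=\hat Rx=0$ and $0\ne\hat Jx\perp\ker\hat E$. We have $K_x\subseteq\ker\hat E$; for $\Sd$ this uses $0\le\hat E\le E$. Therefore $K_x\ne\C^n$ and $P_x\Delta_Jx=-P_xJx$. Together with Corollary~\ref{map:cor}~a), this proves ``$\ge$''.

Conversely, let $K_x\ne\C^n$ and $\varepsilon>0$. Choose $\Delta_E$ and $\Delta_R$ by Corollary~\ref{map:cor}~a). For $\Si$, add $\varepsilon(I-xx^*)$ to $\Delta_E$. In both cases $\ker\hat E=K_x$. Take a unit vector $w\perp K_x$ and put $y=-P_xHx+\varepsilon w$. Since $x^*y=-x^*Hx$ is real, there is a Hermitian $\Delta_H$ with $\Delta_Hx=y$ and $\|\Delta_H\|=\|y\|$. The vector
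\[
\hat Hx=(I-P_x)Hx+\varepsilon w
\]
is orthogonal to $K_x$, and it is nonzero for all small $\varepsilon>0$. By Lemma~\ref{lem:spec} the index exceeds one. Letting $\varepsilon\to0$ proves \eqref{eq:higen}.

For $\Sd$, the space $K_x$ is the orthogonal sum of $\ker E$ and $\spn\{\Pi x\}$, and part 1 follows. For $\Si$ we have $\|P_xJx\|=|x^*Jx|$, which gives \eqref{eq:hii}.

By the Toeplitz--Hausdorff theorem, the pairs $(a,b)=(x^*(E^2+R^2)x,\,x^*Hx)$ with $\|x\|=1$ form a compact convex set. On it we minimize $a+b^2=\max_s(a+2sb-s^2)$, where the maximum is attained in $|s|\le\|H\|$. The minimax theorem gives \eqref{eq:hii2}. Finally, for real data $E^2+R^2$ has a real eigenvector $x$ for its smallest eigenvalue, and this vector satisfies $x^*Jx=0$.
\end{proof}

\begin{remark}
The distances do not change if the perturbed pencil is required to be regular. To see this, add $\eta(I-xx^*)$ to $\hat H$ in the construction, which leaves $\hat Hx$ unchanged. Suppose that the new matrix annihilates $\alpha x+v$ with $v\in K_x\cap x^\perp$. Projecting onto $K_x\cap x^\perp$ shows that $v=0$ if $\eta\ne0$ is small enough, and then $\alpha=0$. So the pencil is regular by Lemma~\ref{lem:spec}~b).

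The formula for real data is the spectral norm counterpart of the Frobenius norm result in \cite{MMW21}.
\end{remark}

Together with $d_{im}^{\bS}\le d_{sing}^{\bS}$, the results of this section determine the stability radius for both perturbation sets. We turn next to the case of fixed $E$.

\section{Distances under partial perturbations}\label{sec:partial}

For $\Delta_E=0$, the distances to imaginary eigenvalues and to singularity are known \cite{BMPS26,PS22}. The remaining distance is as follows.

\begin{theorem}\label{thm:hiJR}
Consider a dHDAE system \eqref{dhdae}. If $E=0$ or $E>0$, then $d_{hi}^{\bS}(J,R)=\infty$ for both sets. Otherwise,
\[
(d_{hi}^{\Sd}(J,R))^2=\inf_{\|\xi\|=1}\left\{\left(\frac{\|RN\xi\|^2}{\xi^*N^*RN\xi}\right)^2+\|N^*JN\xi\|^2\right\},\qquad
d_{hi}^{\Si}(J,R)=\sigma_{\min}\begin{bmatrix}RN\\ N^*JN\end{bmatrix}.
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:spec}, the index exceeds one if and only if some unit vector $x=N\xi$ satisfies $\hat Rx=0$ and $0\ne\hat Jx\perp\ker E$. This is impossible for $E=0$ and for $E>0$. In the other cases it forces $\|\Delta_R\|\ge r_{\bS}(R,N\xi)$ and $\|\Delta_J\|\ge\|N^*JN\xi\|$. The construction in the proof of Theorem~\ref{thm:hi}, with $\Delta_E=0$ and $K_x=\ker E$, comes arbitrarily close to both values at once.
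\end{proof}

The lower bounds in \cite[Theorem 30]{BMPS26} contain $\|N^*RN\xi\|$ in place of $\|RN\xi\|$. The larger quantity is needed because, for $\hat R\ge0$, the equation $N^*\hat RN\xi=0$ already implies $\hat RN\xi=0$. Table~\ref{tab:summary} collects the results.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\hline
Perturbations & $d_{im}^{\bS}$ & $d_{sing}^{\bS}$ & $d_{hi}^{\bS}$\\
\hline
$\Sd$, all coefficients & Theorem~\ref{thm:im} & \cite{PS22} & Theorem~\ref{thm:hi}\\
$\Si$, all coefficients & Theorems~\ref{thm:im} and~\ref{thm:eig} & \cite{BMPS26} & Theorem~\ref{thm:hi}\\
$\Sd$, $E$ fixed & \cite{BMPS26} & \cite{PS22} & Theorem~\ref{thm:hiJR}\\
$\Si$, $E$ fixed & \cite{BMPS26} & \cite{BMPS26} & Theorem~\ref{thm:hiJR}\\
\hline
\end{tabular}
\caption{Exact formulas for the structured distances.}\label{tab:summary}
\end{table}

In each new formula, the vectors enter only through a number of quadratic forms that does not depend on $n$. This has the following consequence.

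\begin{corollary}\label{cor:poly}
Let $E,J,R$ have entries in $\mathbb Q+i\mathbb Q$. Each of the six distances in Theorems~\ref{thm:im}, \ref{thm:hi} and~\ref{thm:hiJR} can be recognized as infinite, or computed with absolute error $2^{-b}$, in time polynomial in $b$ and the bit size of the data.
\end{corollary}
\begin{proof}
We use a theorem of Grigoriev and Pasechnik \cite[Theorem 1.2 and Corollary 1.6]{GP05}. Let $G:\R^m\to\R^k$ have components of degree at most two, and let $F$ be a polynomial in $k$ variables, all with integer coefficients. For fixed $k$ and $\deg F$, the existence of a real zero of $F\circ G$ can be decided in polynomial time.

The infinite cases depend only on $n$ and $\rank E$. In the other cases the formulas show that the distance is at most $\|E\|+\|J\|+\|R\|$. By bisection, it suffices to decide whether its square is less than a given rational number.

The projector $\Pi$ has entries in $\mathbb Q+i\mathbb Q$ and is computable in polynomial time. We eliminate $N$ by writing $\|N^*Jx\|=\|(I-\Pi)Jx\|$, and by expressing $x=N\xi\in\ker E$ as $x^*Ex=0$. We replace each quotient $\varphi/\psi$ by a variable $\rho\ge0$ with $\varphi\le\rho\psi$, which agrees with $0/0=0$. The question becomes a bounded number of polynomial conditions of bounded degree in a bounded number of scalars and real quadratic forms. With a new variable $s$ for each inequality, write $g\ge0$ as $g=s^2$, and $g>0$ as $gs^2=1$. The sum of the squared residuals of all equations has the form $F\circ G$, after clearing denominators.
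\end{proof}

\section{Examples}\label{sec:examples}

The following examples show that none of the six earlier bounds is within a constant factor of the distance, even for $n=2$. All values are obtained analytically.

\begin{example}
For $m\ge4$ let
\[
E=\begin{bmatrix}1/m&1\\1&m\end{bmatrix},\qquad J=im\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad R=\begin{bmatrix}0&0\\0&m^2\end{bmatrix}.
\]
The perturbation $\Delta_E=\diag(-1/m,0)\le0$, $\Delta_J=\Delta_R=0$ satisfies \eqref{eq:mode} with $x=e_1$ and $\omega=m$. It violates only the constraint $\hat E\ge0$. So for both sets the relaxation described in Remark~\ref{rem:relax}, and every lower bound derived from it, is at most $1/m$. We claim that
\[
d_{im}^{\Sd}(E,J,R)\ge d_{im}^{\Si}(E,J,R)\ge\tfrac14 .
\]
Suppose that a perturbation in $\Si$ of size at most $\frac14$ satisfies \eqref{eq:mode} with $\|x\|=1$, and let $z=\hat Ex$. From $m^2|x_2|=\|Rx\|\le\frac14$ we get $m|x_2|\le\frac1{16}$ and $|x_1|\ge\frac{63}{64}$. The second components of $\hat Ex$ and $\hat Hx$ then satisfy
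\[
|z_2|\ge\tfrac{63}{64}-\tfrac1{16}-\tfrac14>\tfrac23,\qquad |\omega z_2|\ge\tfrac{63}{64}m-\tfrac14 .
\]
Since $\hat E\ge0$, we have $|z_2|^2\le(e_2^*\hat Ee_2)(x^*z)\le(m+\frac14)\,x^*z$. Hence
\[
|x^*\hat Hx|=|\omega|\,x^*z\ge\frac23\cdot\frac{\frac{63}{64}m-\frac14}{m+\frac14}>\frac12 .
\]
This contradicts $|x^*\hat Hx|\le2m|x_2|+\frac14\le\frac38$, and the claim follows. In particular, the system is robustly asymptotically stable by Theorem~\ref{thm:inst}. By Theorem~\ref{thm:eig}, the new bound satisfies $\ell\ge\sqrt3/8$ for all $m\ge4$.
\end{example}

\begin{example}\label{ex:hi}
For $0<\varepsilon\le\frac12$ let
\[
E=\diag(2\varepsilon,\varepsilon),\qquad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad R=\diag(0,1).
\]
The system is robustly asymptotically stable by Lemma~\ref{lem:spec}. Theorem~\ref{thm:hi} gives $d_{hi}^{\Si}(E,J,R)=2\varepsilon$, and the choice $x=e_1$ in \eqref{eq:hid} shows that $d_{hi}^{\Sd}(E,J,R)=2\varepsilon$ as well. The upper bounds of \cite[Theorem 25]{BMPS26} use only the kernels $\spn\{e_2\}$ and $\C^2$. They are at least $1$, because $e_2^*Re_2=1$ and $\sigma_{\min}(J)=1$.
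\end{example}

\begin{example}
Let $E=\diag(1,0)$, let $J$ be as in Example~\ref{ex:hi}, and let $R=\begin{bmatrix}1&\varepsilon\\ \varepsilon&\varepsilon^2\end{bmatrix}$ with $\varepsilon>0$. The pencil has index one and determinant $\varepsilon^2\lambda+1$, so the system is robustly asymptotically stable. Theorem~\ref{thm:hiJR} gives
\[
d_{hi}^{\Sd}(J,R)=1+\varepsilon^2,\qquad d_{hi}^{\Si}(J,R)=\varepsilon\sqrt{1+\varepsilon^2}.
\]
The lower bounds with $\|N^*RN\xi\|$ in place of $\|RN\xi\|$ both equal $\varepsilon^2$.
\end{example}

\section{Conclusions}\label{sec:conclusion}

All twelve distances in Table~\ref{tab:summary} now have exact formulas, and hence so do the stability radii for both perturbation sets. For $\Si$ the radius is described by the two smallest eigenvalues of a five-parameter Hermitian matrix, and the min--max formula \eqref{eq:ell} is accurate to within the factor $2/\sqrt3$.

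We have not decided whether $\ell<d$ can occur, and we do not claim that $2/\sqrt3$ is the best constant. For $\Sd$ the formulas remain minimizations over vectors, and Corollary~\ref{cor:poly} is a complexity statement rather than a practical algorithm. Real perturbations, and perturbations that preserve a block pattern, are not covered.

\end{document}
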